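\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nospace]{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\TO}{\texttt{Three-Outputs}}
\newcommand{\DU}{\texttt{Duchi}}
\newcommand{\PM}{\texttt{PM}}
\newcommand{\OPT}{\texttt{PM-OPT}}
\newcommand{\SUB}{\texttt{PM-SUB}}
\newcommand{\HT}{\texttt{HM-TP}}

\title{A Short Analysis of the Three-Outputs, Piecewise and Hybrid Mechanisms for Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning under local differential privacy (LDP) needs unbiased, low-variance perturbations of bounded numbers. Zhao \textit{et al.} designed four such mechanisms, \TO, \OPT, \SUB\ and \HT, found the parameters that minimize the worst-case variance, and ranked the mechanisms against earlier ones. Their derivation involves long case analyses and reads many signs from plots. This paper gives a short, self-contained proof of these results for every privacy budget. For \TO, a change of parameter makes the derivative of the worst-case variance agree in sign with an increasing cubic, so the three regimes follow from two evaluations. For \HT, we use the input at which the two component variances are equal: all mixtures have the same variance there, and the optimal mixture is the one whose variance peaks there. Every step can be checked by hand.
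\end{abstract}

In locally private federated learning, a device scales a gradient coordinate to $[-1,1]$ and randomizes it before uploading. The server averages the reports, so each report should be unbiased and have a small variance whatever the input.

\textbf{Existing LDP mechanisms.} We consider the following designs.
\begin{itemize}
\item \textbf{\DU\ of \cite{duchi}} reports one of two values.
\item \textbf{\PM\ of \cite{wang}} samples from a density with two levels. The same paper mixes \PM\ with \DU.
\item \textbf{The mechanisms of Zhao \textit{et al.}~\cite{zhao}} refine both. \TO\ adds the report $0$ to \DU. \OPT\ optimizes the shape of \PM, and \SUB\ approximates \OPT. \HT\ mixes \TO\ with \SUB.
\end{itemize}

\textbf{The result to be proved.} The main result of \cite{zhao} consists of the optimal parameters and variances of these mechanisms (Lemmas 4--7, 10 and 11 there) and the ranking reproduced in Table~\ref{tab}. We collect all of it in Theorem~\ref{thm}. The original proof occupies sixteen appendices and uses twelve plots. The auxiliary lemmas of \cite{zhao} on rounding the output and sampling coordinates are not treated here.

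\begin{table}[h]
\centering
\caption{Order of the worst-case variances. Here $\epsilon_1\approx1.19$, $\epsilon_2\approx1.29$, $\epsilon_3\approx2.56$ and $\epsilon_4\approx3.27$.}
\label{tab}
\begin{tabular}{|l|l|}
\hline
Privacy budget & Order \\ \hline
$0<\epsilon\le\ln2$ & $V_{\DU}=V_{\TO}<V_{\SUB}<V_{\PM}$ \\ \hline
$\ln2<\epsilon<\epsilon_1$ & $V_{\TO}<V_{\DU}<V_{\SUB}<V_{\PM}$ \\ \hline
$\epsilon_1<\epsilon<\epsilon_2$ & $V_{\TO}<V_{\SUB}<V_{\DU}<V_{\PM}$ \\ \hline
$\epsilon_2<\epsilon<\epsilon_3$ & $V_{\TO}<V_{\SUB}<V_{\PM}<V_{\DU}$ \\ \hline
$\epsilon_3<\epsilon<\epsilon_4$ & $V_{\SUB}<V_{\TO}<V_{\PM}<V_{\DU}$ \\ \hline
$\epsilon>\epsilon_4$ & $V_{\SUB}<V_{\PM}<V_{\TO}<V_{\DU}$ \\ \hline
\end{tabular}
\end{table}

\textbf{Contributions.} The mechanisms and the theorem are due to \cite{zhao}. Our contribution is the proof, which is simpler in three ways.
\begin{itemize}
\item A direct inequality replaces the three successive transformations that reduce a three-output mechanism to a one-parameter family.
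\item In a suitable parameter, the cubic that governs \TO\ has positive coefficients apart from its constant term. No discriminant, complex root or plot is needed to locate the optimum.
\item One crossing point of two parabolas proves the optimality of \HT. This removes the computation of the worst case of every mixture, with its case analysis of slopes.
\end{itemize}

\textbf{Organization.} Section~\ref{sec:pre} fixes notation and Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:prob} states the theorem. Section~\ref{sec:mech} defines the mechanisms and splits the theorem into six lemmas, and Section~\ref{sec:con} concludes. The appendix proves the lemmas and converts our formulas into those of \cite{zhao}.

\section{Preliminaries}\label{sec:pre}

A mechanism maps an input $x\in[-1,1]$ to a random real output $Y$. Throughout, $\epsilon>0$ and
\[
c:=e^\epsilon,\qquad D:=\frac{c+1}{c-1},\qquad P_{y\leftarrow x}:=\mathbb P[Y=y\mid x].
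\]

\begin{defn}
A mechanism is $\epsilon$-LDP if $\mathbb P[Y\in E\mid x]\le c\,\mathbb P[Y\in E\mid x']$ for all inputs $x,x'$ and all Borel sets $E$. It is \emph{feasible} if in addition $\mathbb E[Y\mid x]=x$ for all $x$.
\end{defn}

The worst-case variance of a mechanism $\mathcal M$ is $V_{\mathcal M}:=\sup_x\operatorname{Var}[Y\mid x]$.

\section{Related Work}\label{sec:rel}

Wang \textit{et al.}~\cite{wang} introduce the piecewise design and the idea of mixing it with a discrete mechanism. Pihur~\cite{pihur} analyzes the closely related Podium mechanism as a mixture of two uniform laws, and obtains a quartic equation and the approximation $\epsilon/3$. We borrow the mixture description for Lemma~\ref{lem:pm}. Averaging over the inputs $x$ and $-x$, as in the proof of Lemma~\ref{lem:family}, is the symmetrization idea of \cite{zhao}. Specifying a mechanism on a grid and interpolating is also standard \cite{mvu,baek}.

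Recent papers study the optimum over all feasible mechanisms. Baek \textit{et al.}~\cite{baek} bound it numerically by cone programming and duality. Park \textit{et al.}~\cite{park} determine it for $\epsilon\le0.712$ by means of a least favorable prior. Our crossing point is a one-point prior of this classical kind \cite[Ch.~5]{lc}. These papers solve a different minimization problem, and we know of no earlier proof of Theorem~\ref{thm} other than the original. The proofs below use no result from the cited works.

\section{Problem Formation}\label{sec:prob}

Zhao \textit{et al.} minimize $V_{\mathcal M}$ over three classes of feasible mechanisms.
\begin{itemize}
\item \textbf{Class $\mathcal T$.} The outputs lie in $\{-C,0,C\}$ for some $C>0$, and each $P_{y\leftarrow x}$ is affine in $x$ on $[-1,0]$ and on $[0,1]$.
\item \textbf{Class $\mathcal P$.} For some $A,d>0$, the output has a density supported on $[-A,A]$, equal to $cd$ on a subinterval depending on $x$ and to $d$ on the rest.
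\item \textbf{Class $\mathcal H$.} The mechanism runs \SUB\ with a fixed probability $\beta\in[0,1]$, and \TO\ otherwise.
\end{itemize}

\begin{thm}[Zhao \textit{et al.}~\cite{zhao}]\label{thm}
For every $\epsilon>0$, the mechanisms of Section~\ref{sec:mech} are feasible, and the following hold.
\begin{enumerate}
\item[(a)] \TO, with parameter \eqref{eq:theta}, minimizes $V$ over $\mathcal T$. The minimum is \eqref{eq:VT}.
\item[(b)] \OPT, with parameter given by \eqref{eq:quartic}, minimizes $V$ over $\mathcal P$. Its variance is given by \eqref{eq:pq}.
\item[(c)] \HT, with weight \eqref{eq:beta}, minimizes $V$ over $\mathcal H$. The minimum is \eqref{eq:VH}.
\item[(d)] The orders in Table~\ref{tab} hold.
\end{enumerate}
\end{thm}

Part (a) follows from Lemmas~\ref{lem:family} and~\ref{lem:theta}. Parts (b), (c) and (d) follow from Lemmas~\ref{lem:pm}, \ref{lem:hybrid} and~\ref{lem:table}, respectively.

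\section{Mechanisms for a Single Numeric Attribute}\label{sec:mech}

\subsection{\TO\ Mechanism}

For $\theta\in[0,1]$, put
\[
C_\theta:=\frac{c+1+\theta}{c-1},\qquad b:=\frac{c+1-(c-1)\theta}{2}.
\]
Let $\mathcal M_\theta$ be the mechanism with
\begin{equation}\label{eq:rows}
\bigl(P_{-C_\theta\leftarrow x},\,P_{0\leftarrow x},\,P_{C_\theta\leftarrow x}\bigr)
=\frac1{c+1+\theta}\times
\begin{cases}
(c,\ \theta,\ 1),&x=-1,\\
(b,\ c\theta,\ b),&x=0,\\
(1,\ \theta,\ c),&x=1,
\end{cases}
\end{equation}
and with linear interpolation between these inputs. Then \DU\ is $\mathcal M_0$, and \TO\ is $\mathcal M_{\theta^*}$, where
\begin{equation}\label{eq:theta}
\theta^*:=
\begin{cases}
0,&\epsilon\le\ln2,\\
\text{the root of $g$ in $(0,1)$},&\ln2<\epsilon<\epsilon',\\
1,&\epsilon\ge\epsilon',
\end{cases}
\qquad \epsilon':=\ln\frac{3+\sqrt{65}}2\approx\ln5.53,
\end{equation}
and
\begin{equation}\label{eq:g}
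g(\theta):=2\theta^3+3(c+1)\theta^2+(c^2-2c+5)\theta-2(c+1)(c-2).
\end{equation}
The first lemma reduces $\mathcal T$ to this family, and the second selects $\theta$.

\begin{lem}\label{lem:family}
The mechanism $\mathcal M_\theta$ belongs to $\mathcal T$ and has variance
\begin{equation}\label{eq:T}
T_\theta(x)=C_\theta\bigl(D-\theta(1-|x|)\bigr)-x^2 .
\end{equation}
Every $\mathcal M\in\mathcal T$ satisfies $V_{\mathcal M}\ge V_{\mathcal M_\theta}$ for some $\theta\in[0,1]$.
\end{lem}
\begin{proof}See Appendix~\ref{app:family}.\end{proof}

\begin{lem}\label{lem:theta}
The number $\theta^*$ is well defined and is the unique minimizer of $V_{\mathcal M_\theta}$ on $[0,1]$. Put $u:=C_{\theta^*}(D-\theta^*)$ and $v:=C_{\theta^*}\theta^*$, so that \TO\ has variance $T(x):=u+v|x|-x^2$. Then $0\le v<2$ and
\begin{equation}\label{eq:VT}
V_{\TO}=T(v/2)=u+v^2/4 .
\end{equation}
This equals $D^2$ for $\epsilon\le\ln2$, and $\frac{(c+2)(c+10)}{4(c-1)^2}$ for $\epsilon\ge\epsilon'$.
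\end{lem}
\begin{proof}See Appendix~\ref{app:theta}.\end{proof}

\subsection{\OPT\ and \SUB\ Mechanisms}

For $t>0$, put $\lambda:=(c-1)/(c+t)$, and let $U$ be uniform on $[-1,1]$. The piecewise mechanism with parameter $t$ outputs
\begin{equation}\label{eq:mix}
Y=\frac1\lambda\times
\begin{cases}
x+U/t,&\text{with probability }\lambda,\\
(1+1/t)\,U,&\text{with probability }1-\lambda .
\end{cases}
\end{equation}
\PM\ takes $t=c^{1/2}$, \SUB\ takes $t=c^{1/3}$, and \OPT\ takes the positive root of
\begin{equation}\label{eq:quartic}
t^4+2ct^3-2ct-c^2=0 .
\end{equation}

\begin{lem}\label{lem:pm}
The mechanism \eqref{eq:mix} belongs to $\mathcal P$ and has variance $px^2+q$, where
\begin{equation}\label{eq:pq}
p=\frac{t+1}{c-1},\qquad q=\frac{(c+t)\bigl((t+1)^3+c-1\bigr)}{3t^2(c-1)^2}.
\end{equation}
Equation \eqref{eq:quartic} has exactly one positive root, and \OPT\ minimizes $V$ over $\mathcal P$. Moreover, $V_{\OPT}<V_{\SUB}<V_{\PM}$.
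\end{lem}
\begin{proof}See Appendix~\ref{app:pm}.\end{proof}

\subsection{\HT\ Mechanism}

Here we take $t=c^{1/3}$ in \eqref{eq:pq}, and write $S(x):=px^2+q$ for the variance of \SUB. Let $\epsilon^*\approx0.611$ be the budget at which $3t^5-2t^3+3t^2-5t-3=0$, and put $\Delta:=v^2+4(1+p)(u-q)$. \HT\ is the member of $\mathcal H$ with weight
\begin{equation}\label{eq:beta}
\beta^*:=
\begin{cases}
0,&\epsilon<\epsilon^*,\\
1/(1+p),&\epsilon^*\le\epsilon\le\ln2,\\
\bigl(1-pv/\sqrt\Delta\bigr)/(1+p),&\epsilon>\ln2 .
\end{cases}
\end{equation}
On $[v/2,1]$, the variance $T$ decreases and $S$ increases. The next lemma says when they cross there.

\begin{lem}\label{lem:cross}
The budget $\epsilon^*$ is well defined and smaller than $\ln2$. For every $\epsilon>0$, we have $T(1)<S(1)$, and $T(v/2)-S(v/2)$ has the sign of $\epsilon-\epsilon^*$.
\end{lem}
\begin{proof}See Appendix~\ref{app:cross}.\end{proof}

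\begin{lem}\label{lem:hybrid}
The weight $\beta^*$ lies in $[0,1)$ and minimizes $V$ over $\mathcal H$. The minimum is
\begin{equation}\label{eq:VH}
V_{\HT}=
\begin{cases}
D^2,&\epsilon<\epsilon^*,\\
S(x^*)=T(x^*),&\epsilon\ge\epsilon^*,
\end{cases}
\qquad\text{where } x^*:=\frac{v+\sqrt\Delta}{2(1+p)} .
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:hybrid}.\end{proof}

\subsection{Comparison of the Mechanisms}

\begin{lem}\label{lem:table}
There are thresholds $\ln2<\epsilon_1<\epsilon_2<\epsilon_3<\epsilon_4$ for which Table~\ref{tab} holds.
\end{lem}
\begin{proof}See Appendix~\ref{app:table}.\end{proof}

\section{Conclusion}\label{sec:con}

The optimality of \TO\ rests on one increasing cubic, that of \OPT\ on one convex function, and that of \HT\ on one crossing point. These facts, with a convexity argument for the ranking, give the main result of Zhao \textit{et al.} for all privacy budgets. The formulas for cubic and quartic roots play no part in the optimization.

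\appendices

\section{Proof of Lemma~\ref{lem:family}}\label{app:family}

Each triple in \eqref{eq:rows} sums to $c+1+\theta$. Its outer entries lie in $[1,c]$ and its middle entry lies in $[\theta,c\theta]$. Interpolation preserves these properties, so $\mathcal M_\theta$ is $\epsilon$-LDP. At $x=-1,0,1$, the means are $-1,0,1$ and the second moments are $C_\theta D$, $C_\theta(D-\theta)$, $C_\theta D$. Interpolating gives unbiasedness and \eqref{eq:T}.

Now let $\mathcal M$ be feasible with outputs in $\{-C,0,C\}$. Put $N:=(c-1)C$ and $\eta:=N-c-1$, and define
\[
w(x):=\tfrac N2\bigl(P_{-C\leftarrow x}+P_{C\leftarrow-x}\bigr),\qquad
m(x):=\tfrac N2\bigl(P_{0\leftarrow x}+P_{0\leftarrow-x}\bigr)=N-w(x)-w(-x).
\]
Unbiasedness gives $w(-x)=w(x)+(c-1)x$, and privacy gives $c\,w(x)\ge w(-1)=w(1)+c-1$. Taking $x=1$ shows $w(1)\ge1$, and hence $w(x)\ge1$ for all $x$. Therefore $m(x)\le\eta+(c-1)(1-x)$. In particular $0\le m(1)\le\eta$, so privacy also gives $m(x)\le c\eta$. By these two bounds on $m$, for $0\le x\le1$,
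\begin{equation}\label{eq:lower}
\frac{\mathbb E[Y^2\mid x]+\mathbb E[Y^2\mid -x]}2=\frac{C\,(N-m(x))}{c-1}\ge C\bigl(D-\min\{\eta,1-x\}\bigr).
\end{equation}
If $\mathcal M\in\mathcal T$, the left side is affine on $[0,1]$. Applying \eqref{eq:lower} at $0$ and $1$ shows that it is at least $C(D-\theta(1-x))$, where $\theta:=\min\{\eta,1\}$. Since $C\ge C_\theta$ and $D>1$, the average of the variances at $x$ and $-x$ is at least $T_\theta(x)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:theta}}\label{app:theta}

For $x\ge0$, the function $T_\theta$ is a parabola with vertex at $C_\theta\theta/2$. Put
\begin{equation}\label{eq:z}
z:=(c-1)\Bigl(1-\frac{C_\theta\theta}2\Bigr)=c-1-\frac{\theta(c+1+\theta)}2,\qquad z_+:=\max\{z,0\}.
\end{equation}
The maximum over $[0,1]$ is at the vertex if $z\ge0$, and at $1$ otherwise. Thus
\begin{equation}\label{eq:F}
(c-1)^2V_{\mathcal M_\theta}=(c-1)^2T_\theta(1)+z_+^2=4c+(c+1)\theta+z_+^2 .
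\end{equation}
The derivative in $\theta$ is $c+1-(c+1+2\theta)z_+$. It has the same sign as
\begin{equation}\label{eq:gz}
c+1-(c+1+2\theta)z=g(\theta)/2,
\end{equation}
because both are positive when $z\le0$. The nonconstant coefficients in \eqref{eq:g} are positive, so $g$ is strictly increasing on $[0,1]$. Hence the minimizer is $0$ if $g(0)\ge0$, is $1$ if $g(1)\le0$, and is the root of $g$ otherwise. Since
\[
g(0)=2(c+1)(2-c),\qquad g(1)=14+3c-c^2,
\]
this is \eqref{eq:theta}.

At $\theta^*$ we have $z>0$: either $\theta^*=0$ and $z=c-1$, or $g(\theta^*)\le0$ and \eqref{eq:gz} applies. So $v<2$, and \eqref{eq:VT} follows. The two special values come from \eqref{eq:F}, since $z=(c-4)/2$ at $\theta=1$. \hfill$\blacksquare$

\begin{rem}
The affine requirement in $\mathcal T$ is imposed in \cite{zhao}, and part (a) is false without it when $\ln2<\epsilon<\epsilon'$. Indeed, take $\theta=\theta^*\in(0,1)$. Before interpolating \eqref{eq:rows}, add the triple $(1,c\theta,c-(c-1)\theta)$ at $x=1-\theta$ and its reversal at $x=\theta-1$. The result is feasible by the same check, and has variance $C_\theta(D-\min\{\theta,1-|x|\})-x^2$. This is at most $T(x)$, and strictly smaller for $0<|x|<1$. As $T$ peaks only at $|x|=v/2\in(0,1)$, the worst-case variance strictly decreases.
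\end{rem}

\section{Proof of Lemma~\ref{lem:pm}}\label{app:pm}

A member of $\mathcal P$ is a mixture of the uniform law on $[-A,A]$, with weight $1-\lambda:=2Ad$, and the uniform law on the subinterval. Unbiasedness forces $\lambda>0$ and centers the subinterval at $x/\lambda$. So $\lambda Y$ is $x+rU$ with probability $\lambda$ and $RU$ otherwise, where
\[
\lambda R=(c-1)(1-\lambda)r,\qquad R\ge1+r .
\]
These conditions say that the two levels have ratio $c$ and that the subinterval stays in $[-A,A]$. Conversely, they give a feasible mechanism in $\mathcal P$. Dividing $r$ and $R$ by $R-r\ge1$ preserves both conditions and does not increase the variance. We may therefore take $R=1+r$, which is \eqref{eq:mix} with $t=1/r$.

Since $\mathbb E[U^2]=1/3$, the mechanism \eqref{eq:mix} has
\[
\mathbb E[Y^2\mid x]=\frac{x^2}\lambda+\frac{\lambda+(1-\lambda)(t+1)^2}{3\lambda^2t^2},
\]
which gives \eqref{eq:pq}. Its worst-case variance is $p+q$, and
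\begin{equation}\label{eq:f}
3(c-1)^2(p+q)=t^2+\frac{c^2}{t^2}+4c\Bigl(t+\frac1t\Bigr)+6c .
\end{equation}
This function of $t$ is strictly convex and tends to infinity at $0$ and $\infty$. Its derivative is $2t^{-3}$ times the left side of \eqref{eq:quartic}, so that equation has one positive root, the minimizer. At $t=c^{1/3}$, the left side of \eqref{eq:quartic} is $t^6-t^4>0$. The minimizer thus lies below $c^{1/3}<c^{1/2}$, and convexity gives the stated order. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cross}}\label{app:cross}

Write $\theta=\theta^*$, let $z$ be as in \eqref{eq:z}, and recall that $c=t^3$. We first bound $\theta$ and $z$ for $c>2$. There $g(\theta)\le0$. Drop the cubic term of $g$ and use $c^2-2c+5\ge(c+1)^2/2$, which is $(c-3)^2\ge0$. This gives
\[
6\theta^2+(c+1)\theta\le4(c-2)\le(c+1)^2/3,
\]
where the last step is $(c-5)^2\ge0$. Comparing the outer terms yields the first bound below. Substituting it into the left inequality and into \eqref{eq:gz} yields the other two:
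\begin{equation}\label{eq:bounds}
6\theta\le c+1,\qquad \theta^2\le\frac{c-2}3,\qquad z\ge\frac{c+1}{c+1+2\theta}\ge\frac34 .
\end{equation}

\textbf{The input $1$.} For every $c>1$ we have $(c+1)\theta\le4c/3$, because $\theta\le2/3$ for $c\le3$ and $\theta\le1$ for $c\ge3$. By \eqref{eq:F} and \eqref{eq:f},
\[
(c-1)^2T(1)\le\tfrac{16}3c<2c+\tfrac53c\,(t+1/t)=(c-1)^2S(1).
\]

\textbf{The input $v/2$.} Insert $(c+1)\theta=2(c-1)-2z-\theta^2$ into \eqref{eq:F}, and $v/2=1-z/(c-1)$ into $S(x)=S(1)-p(1-x^2)$. We obtain
\begin{align}
(c-1)^2T(v/2)&=6c-3-\theta^2+(1-z)^2,\label{eq:Tv}\\
(c-1)^2S(v/2)&=2c+\tfrac53(t^4+t^2)-2(t+1)z+pz^2.\label{eq:Sv}
\end{align}
Let $\Phi$ be \eqref{eq:Tv} minus \eqref{eq:Sv}. Note that $p=\frac2{c-1}+\frac1{t^2+t+1}$ is convex and decreasing in $c$, since both denominators are positive, concave and increasing in $c$.

\textit{Case 1: $c\le2$.} Here $\theta=0$ and $z=c-1$, so
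\[
3\Phi=t\,(3t^5-2t^3+3t^2-5t-3).
\]
The quintic has derivative $15t^4-6t^2+6t-5>0$ for $t\ge1$. It is negative at $1$ and positive at $5/4<2^{1/3}$. Hence $\epsilon^*$ is well defined, $\epsilon^*<\ln2$, and $\Phi$ has the sign of $\epsilon-\epsilon^*$.

\textit{Case 2: $c>2$ and $t\le9/5$.} As $S$ increases on $[0,1]$, replacing $z$ by its lower bound $3/4$ can only increase \eqref{eq:Sv}. By \eqref{eq:bounds}, the right side of \eqref{eq:Tv} is at least $6c-3-(c-2)/3$. Hence
\[
\Phi\ge\frac{11c-7}3-\frac53(t^4+t^2)+\frac32(t+1)-\frac9{16}\,p .
\]
This bound is concave in $c>1$, because $c^{4/3}+c^{2/3}$ and $p$ are convex there and $c^{1/3}$ is concave. It equals $0.202\ldots$ at $t=5/4$ and $0.028\ldots$ at $t=9/5$, so it is positive in between.

\textit{Case 3: $t\ge9/5$.} Now $c\ge5.832$, so $\theta=1$ and $z=(c-4)/2$. Using $(c-4)^2=(c-1)(c-7)+9$, we get
\[
12\Phi=\bigl(3t^6-11t^4+21t^3-20t^2-27t+33\bigr)-27p .
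\]
The polynomial has derivative $t^3(18t^2-44)+(63t^2-40t-27)>0$, and $p$ decreases. So $12\Phi$ is at least its value at $t=9/5$, which is $12.9\ldots>0$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:hybrid}}\label{app:hybrid}

A mixture of feasible mechanisms is feasible. Both components have mean $x$, so the mixture with weight $\beta$ has variance $H_\beta=\beta S+(1-\beta)T$. This function is even, and we work on $[0,1]$.

If $\epsilon<\epsilon^*$, Lemma~\ref{lem:cross} gives $H_\beta(v/2)\ge T(v/2)=\max H_0$ for all $\beta$. So $\beta=0$ is optimal, with value $D^2$.

Let $\epsilon\ge\epsilon^*$. By Lemma~\ref{lem:cross}, the concave quadratic $T-S=u-q+vx-(1+p)x^2$ has real roots, and the larger one, $x^*$, lies in $[v/2,1)$. Every mixture satisfies $H_\beta(x^*)=S(x^*)$. It therefore suffices to find a mixture whose variance is largest at $x^*$.

If $\epsilon\le\ln2$, then $v=0$, and $\beta=1/(1+p)$ makes $H_\beta$ constant. If $\epsilon>\ln2$, then $x^*>v/2>0$, so $T'(x^*)<0<S'(x^*)$. Thus $H_\beta'(x^*)=0$ for the weight
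\begin{equation}\label{eq:betax}
\beta=\frac{2x^*-v}{2(1+p)x^*-v}=\frac{1-pv/\sqrt\Delta}{1+p}\in(0,1).
\end{equation}
The function $H_\beta'$ is affine, positive at $0$ and zero at $x^*$. Hence $H_\beta$ is largest at $x^*$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

Put $W:=3(c-1)^2V/c$ for each mechanism. By \eqref{eq:F} and \eqref{eq:f},
\begin{gather*}
W_{\DU}=6+6\cosh\epsilon,\qquad W_{\SUB}=6+10\cosh\tfrac\epsilon3,\qquad W_{\PM}=8+8\cosh\tfrac\epsilon2,\\
W_{\TO}\le W_1:=\tfrac34\,(c+12+20/c).
\end{gather*}
The last bound comes from $\theta=1$ and is an equality for $\epsilon\ge\epsilon'$. Lemma~\ref{lem:pm} gives $W_{\SUB}<W_{\PM}$. Lemma~\ref{lem:theta} gives $W_{\TO}\le W_{\DU}$, with equality exactly when $\epsilon\le\ln2$.

With $k=\cosh(\epsilon/3)$ and $h=\cosh(\epsilon/2)$,
\[
W_{\DU}-W_{\SUB}=4k(6k^2-7),\qquad W_{\DU}-W_{\PM}=4(3h^2-2h-2).
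\]
These change sign once, from negative to positive, at $\epsilon_1=3\operatorname{arcosh}\sqrt{7/6}\approx1.193$ and $\epsilon_2=2\operatorname{arcosh}\frac{1+\sqrt7}3\approx1.290$. Since $\epsilon_1>\ln3$, \TO\ beats \SUB\ and \PM\ for $c\le3$.

For $c\ge3$, consider $W_1-W_{\SUB}$ and $W_1-W_{\PM}$. Both are strictly convex in $\epsilon$. Indeed, the AM--GM inequality gives $W_1''=\frac14(c+c+c+60/c)>2\sqrt c$, while $W_{\SUB}''$ and $W_{\PM}''$ are at most $2\sqrt c$. Both differences are negative at $c=3$, where $W_1=16.25<16.6<W_{\SUB}$, and at $c=8$, where $W_1=16.875<18.5=W_{\SUB}$. Both tend to infinity. So each changes sign exactly once on $c\ge3$, and does so beyond $c=8$, where $W_1=W_{\TO}$. These zeros are $\epsilon_3\approx2.561$ and $\epsilon_4\approx3.269$. All six pairs of mechanisms have now been compared. \hfill$\blacksquare$

\section{The Closed Forms of Zhao \textit{et al.}}\label{app:forms}

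Theorem~\ref{thm} is now proved. We check that our parameters are the ones printed in \cite{zhao}.

\textbf{\TO.} The parameter in \cite{zhao} is $a:=P_{0\leftarrow0}=c\theta/(c+1+\theta)$.\footnote{The probabilities \eqref{eq:rows} are those derived in the appendix of \cite{zhao}. The display in its main text has some sign misprints.} Thus $\theta=\frac{(c+1)a}{c-a}$ and $C_\theta=\frac{c(c+1)}{(c-1)(c-a)}$, and \eqref{eq:VT} becomes
\[
V_{\TO}=\frac{c^2(c+1)^2}{(c-1)^2}\left(\frac{1-a}{(c-a)^2}+\frac{(c+1)^2a^2}{4(c-a)^4}\right).
\]
The values $\theta^*=0$ and $\theta^*=1$ give $a=0$ and $a=c/(c+2)$. For $\ln2\le\epsilon\le\epsilon'$ we have $g(\theta^*)=0$. Substitution gives $(c-a)^3g(\theta)=-c(c+1)G(a)$, where
\[
G(a):=2a^3-(c^2+4c+5)a^2-c(c^2+4c-7)a+2c^2(c-2).
\]
Since $g'>0$, the optimal $a$ is a root with $G'(a)<0$, so it is the middle one of three real roots. With $y=c^2+4c+5-6a$, we have $108\,G=-y^3+3\Delta_0y+\Delta_1$, where
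\begin{align*}
\Delta_0&=c^4+14c^3+50c^2-2c+25,\\
\Delta_1&=-2c^6-42c^5-270c^4-404c^3-918c^2+30c-250.
\end{align*}
Vi\`ete's substitution $y=2\sqrt{\Delta_0}\cos\varphi$ gives $\cos3\varphi=\Delta_1/(2\Delta_0^{3/2})$, and the middle root has $\pi/3<\varphi<2\pi/3$. This yields the formula of \cite{zhao}:
\[
a=\frac16\left(c^2+4c+5-2\sqrt{\Delta_0}\,\cos\Bigl(\frac\pi3+\frac13\arccos\frac{-\Delta_1}{2\Delta_0^{3/2}}\Bigr)\right).
\]

\textbf{\OPT.} We use Ferrari's factorization, as \cite{zhao} does. Let $\kappa$ be the real cube root of $4c^2-4c^4$, and put $\sigma:=\sqrt{c^2+\kappa^2/4}$ and $\rho:=c(\kappa+2)/(2\sigma)$. Then $\rho^2=c^2+\kappa$, and $\rho$ has the sign of $2-c^2$. The left side of \eqref{eq:quartic} equals $(t^2+ct+\kappa/2)^2-(\rho t+\sigma)^2$. Its factor $t^2+(c-\rho)t+\kappa/2-\sigma$ has a negative constant term, so it supplies the positive root
\[
t=\tfrac12\Bigl(\rho-c+\sqrt{2c^2-\kappa+4\sigma-2c\rho}\Bigr).
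\]
For $c\ne\sqrt2$ we have $4\sigma-2c\rho=(4c-2c^3)/\rho$, and for $c=\sqrt2$ we get $t=\bigl(\sqrt{3+2\sqrt3}-1\bigr)/\sqrt2$. These are the three branches in \cite{zhao}.

\textbf{\HT.} We have $v=\frac{ac(c+1)^2}{(c-1)(c-a)^2}$ and $1+p=\frac{c+t}{c-1}$. The quantities called $\beta_1$, $A$ and $B$ in the analysis of \HT\ in \cite{zhao} are therefore
\[
\beta_1=\frac{2-v}{2(1+p)-v},\qquad
A=\frac{q-u}{c+t}-\frac{(c-1)v^2}{4(c+t)^2}=-\frac{(c-1)\Delta}{4(c+t)^2},\qquad
B=-\frac{(c-1)(t+1)^2v^2}{4(c+t)^2}.
\]
So the second and third lines of \eqref{eq:beta} are their weights $\beta_1$ and $\bigl(c-1-\sqrt{B/A}\bigr)/(c+t)$, which agree at $\epsilon=\ln2$. For $\epsilon>\ln2$, \eqref{eq:betax} and $x^*<1$ give $0<\beta^*<\beta_1$, and the worst input is the vertex $x^*$ of $H_{\beta^*}$. For $\epsilon\le\ln2$, we have $\beta^*\in\{0,\beta_1\}$, and $0$ is a worst input. This is the form of the worst-case variance stated in \cite[Lemma~11]{zhao}.

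\end{document}
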